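# The Exact Approximability of Trust-Region Policy Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region methods improve a policy by optimizing a surrogate of the return. Convex-Concave RL (Deshmukh et al., 2026) proposes to optimize the return itself, and leaves open how close an efficient solver can come to the global optimum of this non-convex problem. We answer the question exactly for the trust region of TRPO. With average-KL radius $\delta$ and effective horizon $Z$, one convex program over occupancy measures obtains the fraction

$$\frac{1-e^{-\delta}}{1-e^{-Z\delta}}$$

of the best improvement in the region, and obtaining any larger constant fraction is NP-hard. This holds for every radius, discount factor and horizon, in tabular MDPs with a known model. We then vary the two design parameters of Convex-Concave RL. Unless P = NP, an averaged $\alpha$-divergence trust region admits a constant-factor approximation at horizons of three or more if and only if $-1\le\alpha<1$. Truncating the importance weights to any window strictly between one step and the full horizon rules out a constant-factor approximation for every $\alpha$.

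## 1 Introduction

An on-policy algorithm repeatedly looks for the best policy near its current one. CPI and TRPO score candidates with a linear surrogate that ignores the change in state distribution (Kakade & Langford, 2002; Schulman et al., 2015). The surrogate is easy to optimize, but it can miss improvements that require several decisions to change together.

Deshmukh et al. (2026) propose to remove this approximation. Their framework, CCRL, writes the exact improvement and its $k$-step truncations as difference-of-convex (DC) programs, and applies sequential convex programming (SCP). They prove that limit points are stationary under a constraint qualification. Their performance bound depends on the gap to the global optimum, which they do not control. General hardness results for DC programs say nothing about this gap, since the same non-convex return can be maximized in polynomial time when there is no trust region.

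We determine how much of the exact improvement can be computed. The algorithm rests on a change of coordinates. In occupancy measures the return is linear and TRPO's *constraint* is DC, and one SCP round in these coordinates carries a global guarantee. The lower bound rests on a mismatch: the trust region charges for a change according to how often the old policy visits a state, while the benefit depends on how often the new policy does. We show that finding states where this mismatch can be exploited is NP-hard. The two bounds coincide.

**Contributions.**

1. We find the optimal polynomial-time approximation ratio for exact improvement under TRPO's constraint, including when the algorithm may use a larger radius than its comparator (Sections 3 and 4).
2. We show that constant-factor approximation is possible precisely for divergence orders $-1\le\alpha<1$. This excludes the forward KL of AWR (Peng et al., 2019) and the $\chi^2$ divergence of CCRL (Section 5.1).
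3. We show that every intermediate window length is inapproximable under all three trust-region forms of CCRL (Section 5.2).

| Window | Trust region | Best polynomial-time ratio, if P ≠ NP |
|---|---|---|
| $k=1$ | either per-state form | $1$ (known: convex program) |
| $1<k<H$ | any form, any $\alpha$ | $0$ (Theorem 7) |
| $k=H$ | strict per-state | $1$ (known: dynamic programming) |
| $k=H$ | expected per-state, $\alpha=0$ | $(1-e^{-\delta})/(1-e^{-Z\delta})$ (Theorems 2, 5) |
| $k=H$ | expected per-state, $-1\le\alpha<1$ | $\Theta_\alpha(\min\{1,\delta+1/Z\})$ (Theorem 6) |
| $k=H\ge3$ | expected per-state, other $\alpha$ | $0$ (Theorem 6) |

## 2 Preliminaries

**Markov decision process.** An MDP has finitely many states and actions, transitions $P$, rewards $r$, initial law $d_0$, discount $\gamma\in(0,1]$ and horizon $H\ge2$. For finite $H$, the state contains the time index. We also allow $H=\infty$ when $\gamma<1$. A policy maps states to action distributions.

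Put $Z=\sum_{t<H}\gamma^t$, and define

$$d^\pi(s)=\frac1Z\sum_{t<H}\gamma^t\Pr\nolimits_\pi(S_t=s),\qquad \mu^\pi(s,a)=d^\pi(s)\pi(a|s),\qquad J(\pi)=Z\langle\mu^\pi,r\rangle .$$

The occupancy measures $\mu^\pi$ form the polytope

$$\mathcal K=\Big\{\mu\ge0:\ \sum_a\mu(s,a)=\frac{d_0(s)}Z+\gamma\sum_{s',a'}P(s|s',a')\mu(s',a')\ \ \forall s\Big\}.$$

Each $\mu\in\mathcal K$ is realized by the policy $\pi_\mu(a|s)\propto\mu(s,a)$ (Puterman, 1994).

The current policy $\pi_n$ has full support. We write $d_n=d^{\pi_n}$ and $\mu_n=\mu^{\pi_n}$, and delete unreachable states so that $\mu_n>0$.

**Multi-step objective.** Let $\rho=\pi/\pi_n$, $\rho_t=\rho(S_t,A_t)$ and $W_t=\prod_{j\le t}\rho_j$. With $A^{\pi_n}$ the advantage function, CCRL maximizes

$$J_k(\pi)=\mathbb E_{\pi_n}\Big[\sum_{t<H}\gamma^t\Big(\prod_{j=\max(0,t-k+1)}^t\rho_j\Big)A^{\pi_n}(S_t,A_t)\Big].$$

The case $k=1$ is the usual surrogate, and $J_H(\pi)=J(\pi)-J(\pi_n)$ is the exact improvement.

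**Trust regions.** The $\alpha$-divergence has the convex, non-negative generator

$$f_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},\qquad f_0(x)=x-1-\log x,\qquad f_1(x)=x\log x-x+1 .$$

Unless stated otherwise, we use the *expected per-state* constraint

$$\bar D_\alpha(\pi):=\mathbb E_{\mu_n}f_\alpha(\rho)\le\delta .$$

At $\alpha=0$ this is TRPO's constraint $\mathbb E_{S\sim d_n}\mathrm{KL}(\pi_n(\cdot|S)\,\|\,\pi(\cdot|S))\le\delta$. The *strict per-state* form bounds the divergence by $\delta$ at every state. The *trajectory-level* form bounds the divergence between trajectory laws.

**Approximation.** Let $\mathrm{OPT}(\delta)$ be the maximum of $J_k$ over the trust region. The parameters $k,H$ and the rationals $\alpha,\delta,\gamma$ are fixed. The input is a rational description of the MDP and $\pi_n$. A *$c$-approximation* is a polynomial-time algorithm that returns a feasible policy with $J_k\ge c\,\mathrm{OPT}(\delta)$. The *threshold* is the supremum of the achievable $c$.

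Since $J_k$ can be evaluated in polynomial time, an NP-hard gap in $\mathrm{OPT}$ bounds the threshold. Some of our constructions use state-dependent action sets. Splitting actions into identical copies equalizes the sets without changing $\mathrm{OPT}$.

## 3 Exact Policy Improvement in Occupancy Coordinates

Sections 3 and 4 take $k=H$ and $\alpha=0$.

### 3.1 The trust region as a DC constraint

The chain rule for relative entropy gives

$$\bar D_0(\pi)=\mathrm{KL}(\mu_n\|\mu^\pi)-\mathrm{KL}(d_n\|d^\pi).\tag{1}$$

Both terms are convex in $\mu^\pi$. The linearization of the second at $\mu_n$ vanishes on $\mathcal K$. The first SCP round from $\mu_n$, with radius $\delta'$, is therefore

$$\hat\mu\in\arg\max\{\langle\mu,r\rangle:\ \mu\in\mathcal K,\ \mathrm{KL}(\mu_n\|\mu)\le\delta'\},\qquad\hat\pi=\pi_{\hat\mu}.\tag{2}$$

We call (2) the *occupancy step*. It is a constrained, discounted version of the reverse-KL update of Belousov & Peters (2018). The next lemma bounds what is lost by dropping the second term of (1).

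**Lemma 1 (Comparison of trust regions).** *Every policy satisfies $\bar D_0(\pi)\le\mathrm{KL}(\mu_n\|\mu^\pi)\le Z\bar D_0(\pi)$.*

### 3.2 A global guarantee from one convex solve

**Theorem 2 (Approximation ratio).** *For all $\delta,\delta'>0$, the occupancy step satisfies $\bar D_0(\hat\pi)\le\delta'$ and*

$$J(\hat\pi)-J(\pi_n)\ \ge\ \min\Big\{1,\frac{1-e^{-\delta'}}{1-e^{-Z\delta}}\Big\}\,\mathrm{OPT}(\delta).$$

*For any $\xi>0$, a feasible policy attaining $1-\xi$ times this bound can be computed in time polynomial in the input length and $\log(1/\xi)$.*

The proof mixes $\mu_n$ with the occupancy measure of the best feasible policy. Mixing with a globally optimal policy $\pi^*$ instead gives an outer-loop bound that needs neither coverage nor a uniform support floor.

**Corollary 3 (Outer-loop contraction).** *After $n$ exact occupancy steps of radius $\delta$ from a full-support policy $\pi_0$,*

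$$J(\pi^*)-J(\pi_n)\le e^{-n\delta}\big(J(\pi^*)-J(\pi_0)\big).$$

Proofs are in Appendix A.

**Relationship to the single-step surrogate.** The surrogate has no positive approximation ratio, as a variant of CCRL's risky corridor shows. Let $H=2$ and $\gamma=1$. A first action costs $1$ and leads to a state where a second action pays $2$. All other rewards are zero, and $\pi_n$ takes each of these two actions with probability $p<1/2$.

The first action has negative advantage, so a surrogate maximizer takes it with probability at most $p$ and gains at most $2p$. As $p\to0$, it remains feasible to take the first action with a small constant probability and the second with probability $3/4$. This gains a constant.

## 4 Hardness Analysis

### 4.1 Deciding whether a state distribution can be steered

A *routing system* has a distribution over tasks $c$, a set $\mathcal O$ of options, a set $\mathcal G$ of gates, and a law $P_{c,o}$ on $\mathcal G$ for each task and option. A *routing* $\sigma$ assigns a distribution over options to each task. It induces the gate law $\nu_\sigma=\mathbb E_c\mathbb E_{o\sim\sigma(c)}P_{c,o}$. We write $\nu$ for the gate law of the uniform routing, and $\nu(x)$ for the mean of a function $x$ under $\nu$.

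**Lemma 4 (Steerable versus rigid).** *For every $\eta\in(0,1)$, it is NP-hard to distinguish the following cases, with $|\mathcal O|$ depending only on $\eta$.*

- *Steerable: some deterministic routing $\sigma^*$ and some $M\subseteq\mathcal G$ satisfy $\nu(M)\le\eta$ and $\nu_{\sigma^*}(M)\ge1-\eta$.*
- *Rigid: $\nu_\sigma(x)\le\nu(x)+\eta$ for every routing $\sigma$ and every $x:\mathcal G\to[0,1]$.*

We derive this from the approximation-resistance theorem of Chan (2016).

### 4.2 The occupancy step is optimal

We embed a routing system in an MDP that rewards every departure from a default action. In a steerable system, a policy spends almost its whole budget $Z\delta$ on the first decision. This diverts probability about $1-e^{-Z\delta}$ into $M$, where later departures are almost free. In a rigid system, every departure is charged in full, and the best departure rate is about $1-e^{-\delta}$.

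**Theorem 5 (Matching hardness).** *Fix $\gamma$, $H\ge2$, $\delta>0$ and $0<\delta'<Z\delta$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish*

$$\mathrm{OPT}(\delta)\ge Z(1-e^{-Z\delta})-\varepsilon\qquad\text{from}\qquad\mathrm{OPT}(\delta')\le Z(1-e^{-\delta'})+\varepsilon .$$

*This holds with rewards in $\{0,1\}$, a constant number of actions, and $\pi_n$ bounded below by a positive constant. In particular, unless P = NP, the threshold is exactly $(1-e^{-\delta})/(1-e^{-Z\delta})$.*

The proof is in Appendix B. In TRPO's infinite-horizon setting, the threshold tends to $1-\gamma$ as $\delta\to0$, so shrinking the radius does not make the problem easy. At $\gamma=0.99$ and $\delta=0.01$ it is about $0.016$.

Theorems 2 and 5 also determine how far the trust region must be enlarged to match $\mathrm{OPT}(\delta)$. Radius $Z\delta$ suffices, and doing so with any smaller radius is NP-hard.

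## 5 The Roles of the Divergence Order and the Window Length

### 5.1 A dichotomy in the divergence order

All $\alpha$-divergences agree to second order at $\pi_n$. Their tails nevertheless decide whether the exact problem can be approximated.

**Theorem 6 (Dichotomy in $\alpha$).** *Let $k=H$ and use the expected per-state trust region.*

*(i) If $-1\le\alpha<1$, the threshold is at least $c_\alpha\min\{1,\delta+1/Z\}$. Unless P = NP, it is at most $C_\alpha(\delta+1/Z)$. The positive constants $c_\alpha,C_\alpha$ depend only on $\alpha$.*

*(ii) If $\alpha\ge1$ or $\alpha<-1$, then for every $H\ge3$, $\gamma$ and $\delta$ the threshold is zero unless P = NP.*

The range in (i) consists of the orders whose generator is dominated by a multiple of $(x-1)^2/x$. Outside it, a change at a rarely visited state can consume the entire budget while contributing almost nothing by itself. The proof is in Appendix C.

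### 5.2 Truncation destroys approximability

Under the strict per-state constraint, $J_1$ is maximized by convex programming and $J_H$ by dynamic programming. No window in between is tractable.

**Theorem 7 (Intermediate windows).** *Fix $2\le k<H$, any $\alpha,\delta,\gamma$, and any of the three trust-region forms. Unless P = NP, the threshold for $J_k$ is zero.*

A truncated objective can count a cost under the new state distribution and its later refund under the old one. The discrepancy encodes an arbitrary bilinear form. The proof is in Appendix D.

## 6 Related Work

The problem and its parameters come from Deshmukh et al. (2026). Earlier trust-region analyses bound the error of surrogates (Kakade & Langford, 2002; Schulman et al., 2015), prove convergence of surrogate updates (Shani et al., 2020), or bound truncation bias (Yoon et al., 2026). We know of no earlier approximation threshold for the exact per-iteration problem.

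Trust regions on occupancy measures go back to REPS (Peters et al., 2010), and Belousov & Peters (2018) treat general $f$-divergences. Program (2) is theirs in essence; its approximation ratio and optimality are new here. Comparison with a mixture follows CPI. Statewise constraints are handled by Bellman backups (Mai & Jaillet, 2020). Forward KL averaged under the *new* state distribution is convex in the occupancy measure (Neu et al., 2017), so Theorem 6(ii) shows how much the averaging distribution matters.

The closest hardness results rely on parameters shared across states (Banijamali et al., 2018) or on model uncertainty (Petrik et al., 2016). Ours need neither.

## 7 Conclusion

The best policy within TRPO's trust region is NP-hard to find, although the best policy overall is not. The computable fraction of its improvement has a closed form, and one convex solve attains it. Unless P = NP, no polynomial amount of further optimization improves that worst-case fraction. Replacing reverse KL by $\chi^2$, or truncating to an intermediate window, reduces it to zero.

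**Limitations and open directions.** The results are worst-case statements about Markov policies in a known tabular model. They do not conflict with CCRL's empirical gains, and they give no sample-complexity bound. CCRL's outer-loop theorem uses the strict per-state region at $k=H$, which is tractable. We have not determined the exact constant in Theorem 6(i) for $\alpha\ne0$, or classified trajectory-level regions at $k=H$.

## References

- E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, N. Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018.
- B. Belousov, J. Peters. f-Divergence constrained policy improvement. arXiv:1801.00056, 2018.
- S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM* 63(3), 2016.
- S. Deshmukh, Y. Chittepu, D. Gupta, P. Thomas, S. Niekum. Convex-concave reinforcement learning. arXiv:2610.09108, 2026.
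- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. APPROX-RANDOM, 2009.
- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- T. Mai, P. Jaillet. A relation analysis of Markov decision process frameworks. arXiv:2008.07820, 2020.
- G. Neu, A. Jonsson, V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- X. B. Peng, A. Kumar, G. Zhang, S. Levine. Advantage-weighted regression. arXiv:1910.00177, 2019.
- J. Peters, K. Mülling, Y. Altün. Relative entropy policy search. AAAI, 2010.
- M. Petrik, Y. Chow, M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. NeurIPS, 2016.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
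- J. Schulman, S. Levine, P. Moritz, M. Jordan, P. Abbeel. Trust region policy optimization. ICML, 2015.
- L. Shani, Y. Efroni, S. Mannor. Adaptive trust region policy optimization. AAAI, 2020.
- D. Yoon et al. Multi-step likelihood-ratio correction for reinforcement learning with verifiable rewards. arXiv:2605.20865, 2026.

---

**Appendix guide.**

- Appendix A: the occupancy step.
- Appendix B: routing systems and the matching lower bound.
- Appendix C: the dichotomy in $\alpha$.
- Appendix D: intermediate windows.

## A Proofs for the Occupancy Step

### A.1 Proof of Lemma 1 (Comparison of trust regions)

The first inequality follows from (1). For the second, draw a trajectory under $\pi_n$ and an independent time $T$ with $\Pr(T=t)=\gamma^t/Z$. Then $(S_T,A_T)\sim\mu_n$. By change of measure, $w=\mu^\pi/\mu_n$ satisfies

$$w(S_T,A_T)=\mathbb E[W_T\mid S_T,A_T].\tag{3}$$

Since $\Pr(T\ge j)\le\gamma^j$, any non-negative numbers $\kappa_j$ satisfy

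$$\mathbb E\sum_{j\le T}\kappa_j\le\sum_{j<H}\gamma^j\kappa_j.\tag{4}$$

We may assume $\bar D_0(\pi)<\infty$. Take $\kappa_j=\mathbb E[-\log\rho_j]\ge0$. Jensen's inequality, (3) and (4) give

$$\mathrm{KL}(\mu_n\|\mu^\pi)=\mathbb E[-\log w]\le\mathbb E[-\log W_T]\le\sum_j\gamma^j\kappa_j=Z\bar D_0(\pi).\qquad\square$$

### A.2 Proofs of Theorem 2 and Corollary 3

*Feasibility.* Lemma 1 gives $\bar D_0(\hat\pi)\le\mathrm{KL}(\mu_n\|\hat\mu)\le\delta'$.

*Improvement.* The function

$$\Gamma(\mu)=e^{-\mathrm{KL}(\mu_n\|\mu)}=\prod_{s,a}\big(\mu(s,a)/\mu_n(s,a)\big)^{\mu_n(s,a)}$$

is a weighted geometric mean, so it is concave. Let $\pi$ attain $\mathrm{OPT}(\delta)$, and let $\theta$ be the ratio in the theorem. Lemma 1 gives $\Gamma(\mu^\pi)\ge e^{-Z\delta}$, and hence

$$\Gamma\big((1-\theta)\mu_n+\theta\mu^\pi\big)\ge1-\theta(1-e^{-Z\delta})\ge e^{-\delta'}.$$

The mixture is feasible for (2). The return is linear in $\mu$, so the mixture gains exactly $\theta\,\mathrm{OPT}(\delta)$.

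*Running time.* Work in the affine hull of $\mathcal K$. The feasible set is convex and bounded, has an efficient weak membership test, and contains a ball of radius $2^{-\mathrm{poly}}$ around the rational point $\mu_n$. The ellipsoid method therefore solves (2) to accuracy $2^{-m}$ in time polynomial in $m$ and the input length (Grötschel et al., 1988). A slight contraction toward $\mu_n$ restores exact feasibility.

If the objective is constant on $\mathcal K$, return $\pi_n$. Otherwise the ball shows that the optimal gain is at least $2^{-\mathrm{poly}}$, so additive accuracy yields the stated relative accuracy.

*Corollary 3.* Since $\Gamma(\mu^{\pi^*})\ge0$, the mixture $e^{-\delta}\mu_n+(1-e^{-\delta})\mu^{\pi^*}$ is feasible for (2). Its optimality gap is $e^{-\delta}$ times that of $\pi_n$. Finite divergence forces $\hat\mu>0$, so the next policy has full support and the argument repeats. $\square$

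## B Proofs for the Hardness Analysis

### B.1 Proof of Lemma 4 (Steerable versus rigid)

We use the following special case of Chan (2016, Theorem 1.1).

> Let $q\ge3$ be prime, and let $\mathcal L$ be a proper subgroup of $\mathbb Z_q^q$ such that any two coordinates of a uniform element of $\mathcal L$ are independent and uniform. An instance is a distribution over constraints $c$, each consisting of $q$ distinct variables $v_{c,i}$ and shifts $z_{c,i}\in\mathbb Z_q$. A labeling $\ell$ of the variables by $\mathbb Z_q$ satisfies $c$ if $(\ell(v_{c,i})-z_{c,i})_i\in\mathcal L$. For every $\epsilon>0$, it is NP-hard to distinguish instances where some labeling satisfies a $1-\epsilon$ fraction of the constraints from those where none satisfies more than a $|\mathcal L|q^{-q}+\epsilon$ fraction.

*Construction.* Choose a prime $q\ge\max\{3,1/\eta\}$ with $\log(2q^2)\le2q\eta^2$. Take

$$\mathcal L=\{(a+bi)_{i\in\mathbb Z_q}:a,b\in\mathbb Z_q\},\qquad\epsilon=\min\{\eta,q^{2-q}\}.$$

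Two points determine a line, so $\mathcal L$ satisfies the hypothesis, and $|\mathcal L|=q^2$.

The tasks are the constraints, the options are the elements of $\mathcal L$, and the gates are the pairs (variable, label). Let $P_{c,o}$ be uniform on the $q$ gates $(v_{c,i},z_{c,i}+o_i)$. Under $\nu$, the label is uniform given the variable.

*Completeness.* Let $\ell$ satisfy a $1-\epsilon$ fraction of the constraints, and put $M=\{(v,\ell(v))\}$. Then $\nu(M)=1/q\le\eta$. Every satisfied constraint has an option with $P_{c,o}(M)=1$. Choosing these options gives $\nu_{\sigma^*}(M)\ge1-\eta$.

*Soundness.* Here no labeling satisfies more than a $2q^{2-q}$ fraction. Suppose $\Delta=\nu_\sigma(x)-\nu(x)>0$, and set $\beta=4\Delta$. Label the variables independently, with $\Pr(\ell(v)=j)\propto e^{\beta x(v,j)}$.

Let $\bar x(v)$ be the mean of $x(v,\cdot)$. Hoeffding's lemma bounds the normalizer by $q\exp(\beta\bar x(v)+\beta^2/8)$. For every constraint $c$ and option $o$, it follows that

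$$\Pr(\ell\text{ satisfies }c)\ge\prod_i\Pr\big(\ell(v_{c,i})=z_{c,i}+o_i\big)\ge q^{-q}\exp\Big(\beta\sum_i\big[x(v_{c,i},z_{c,i}+o_i)-\bar x(v_{c,i})\big]-\frac{q\beta^2}8\Big).$$

Average over $c$ and $o\sim\sigma(c)$. The sum in the exponent has mean $q\Delta$, so Jensen's inequality gives

$$2q^{2-q}\ge q^{-q}\exp\big(q\beta\Delta-q\beta^2/8\big)=q^{-q}e^{2q\Delta^2}.$$

Hence $\Delta\le\eta$. $\square$

### B.2 Proof of Theorem 5 (Matching hardness)

*Step 1 (Construction).* Take a routing system from Lemma 4, with $\eta$ a small rational. The initial state is a random task $c$, and the action set is $\mathcal O\cup\{\bot\}$. Action $o$ moves to a gate drawn from $P_{c,o}$. Action $\bot$ moves as a uniformly random option would. The process then stays at that gate, whatever the actions.

At every step, $\bot$ pays $0$ and every other action pays $1$. The policy $\pi_n$ plays $\bot$ with probability $1-\eta$ and a uniform option otherwise. Its gate law is $\nu$, and $J(\pi_n)=Z\eta$.

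*Step 2 (Rigid case).* Fix a policy $\pi$. Put $x(s)=1-\pi(\bot|s)$ and $\bar x=\mathbb E_{d_n}x$. The gate law of $\pi$ equals $\nu_\sigma$ for some routing $\sigma$. Applying rigidity at each time $t\ge1$ gives $J(\pi)\le Z(\bar x+\eta)$, that is,

$$J(\pi)-J(\pi_n)\le Z\bar x.\tag{5}$$

Write $\mathrm{kl}$ for binary relative entropy and $\mathrm{Ent}$ for binary entropy. Data processing and convexity give

$$\bar D_0(\pi)\ge\mathrm{kl}(\eta\|\bar x)\ge-(1-\eta)\log(1-\bar x)-\mathrm{Ent}(\eta).$$

Therefore

$$\mathrm{OPT}(\delta')\le Z\Big(1-\exp\Big(-\frac{\delta'+\mathrm{Ent}(\eta)}{1-\eta}\Big)\Big).\tag{6}$$

*Step 3 (Steerable case).* For $m,\zeta\in(0,1)$, define $\pi_{m,\zeta}$ as follows.

- At task $c$, play $\sigma^*(c)$ with probability $m$ and follow $\pi_n$ otherwise.
- At gates in $M$, follow $\pi_n$ with probability $\zeta$ and play a uniform option otherwise.
- At all other gates, follow $\pi_n$.

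This policy reaches $M$ with probability at least $m(1-\eta)$, so

$$J(\pi_{m,\zeta})-J(\pi_n)\ge Z\big[m(1-\eta)(1-\zeta)-\eta\big].\tag{7}$$

The tasks have $d_n$-mass $1/Z$, and $\rho\ge1-m$ there. The gates in $M$ have $d_n$-mass at most $\eta$, and $\rho\ge\zeta$ there. Hence

$$\bar D_0(\pi_{m,\zeta})\le-\frac{\log(1-m)}Z+\eta\log\frac1\zeta .$$

The choice $\zeta=\eta$ and $m=1-\exp(-Z[\delta-\eta\log(1/\eta)])$ makes the right side equal to $\delta$.

*Step 4 (The gap).* As $\eta\to0$, the bound (6) tends to $Z(1-e^{-\delta'})$ and the bound (7) tends to $Z(1-e^{-Z\delta})$. A sufficiently small constant $\eta$ gives the stated gap. Taking $\delta'=\delta$ and using Theorem 2 identifies the threshold. $\square$

## C Proof of Theorem 6 (Dichotomy in $\alpha$)

### C.1 The algorithm for $-1\le\alpha<1$

Define the convex functions $\underline f(x)=(x-1)^2/(1+x)$ and $\overline f(x)=(x-1)^2/x$. There are constants $c_1,c_2>0$, depending only on $\alpha$, such that

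$$c_1\underline f\le f_\alpha\le c_2\overline f.\tag{8}$$

Indeed, all three functions vanish only at $1$, are quadratic there, and grow linearly at infinity. Near zero, $f_\alpha$ is bounded away from zero and is $O(1/x)$.

Put $\mathcal N(\mu)=\mathbb E_{\mu_n}\overline f(\mu/\mu_n)$. The algorithm solves the convex program

$$\max\{\langle\mu,r\rangle:\ \mu\in\mathcal K,\ \mu\ge\mu_n/2,\ \mathcal N(\mu)\le\delta/(2c_2)\}\tag{9}$$

and returns $\pi_\mu$. Its running time is analyzed as in Appendix A.2.

*Feasibility.* Fix a state and put $w=\mu/\mu_n$. With expectations over $\pi_n(\cdot|s)$, let $u=\mathbb Ew$ and $v=\mathbb E[1/w]\le2$. Then $uv\ge1$ and $\rho=w/u$, so

$$\mathbb E\overline f(w)=u+v-2,\qquad\mathbb E\overline f(\rho)=uv-1=(u+v-2)+(u-1)(v-1).$$

If $u,v\ge1$, the last product is at most $u-1\le u+v-2$. Otherwise it is non-positive, because $uv\ge1$. In both cases $\mathbb E\overline f(\rho)\le2\,\mathbb E\overline f(w)$. Averaging over states gives $\bar D_\alpha(\pi_\mu)\le2c_2\mathcal N(\mu)\le\delta$.

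*Improvement.* Let $\pi$ attain $\mathrm{OPT}(\delta)$. We use a subadditivity estimate analogous to the Hellinger bound of Jayram (2009). For $W,\rho\ge0$,

$$\frac1{1+W\rho}=\frac1{1+W}-\frac{W(\rho-1)}{(1+W)^2}+\frac{W^2(\rho-1)^2}{(1+W)^2(1+W\rho)}.$$

The last term is at most $\underline f(\rho)$, since $1+W\rho\ge\min\{1,W\}(1+\rho)$ and $W^2/(1+W)^2\le\min\{1,W\}$.

Substitute $W=W_{j-1}$ and $\rho=\rho_j$, with $W_{-1}=1$. The middle term has mean zero under $\pi_n$, so

$$\mathbb E\frac1{1+W_t}\le\frac12+\sum_{j\le t}\mathbb E\underline f(\rho_j).$$

Now put $\mu'=(\mu_n+\mu^\pi)/2$. Jensen's inequality with (3), (4) and (8) gives

$$\mathcal N(\mu')=\mathbb E_{\mu_n}\frac2{1+\mu^\pi/\mu_n}-1\le\min\{1,\ 2Z\delta/c_1\}.$$

By convexity, $(1-\lambda)\mu_n+\lambda\mu'$ is feasible for (9) when

$$\lambda=\min\Big\{1,\max\Big\{\frac\delta{2c_2},\frac{c_1}{4c_2Z}\Big\}\Big\}.$$

It gains $\lambda\,\mathrm{OPT}(\delta)/2$, which proves the lower bound in (i).

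### C.2 Hardness for $-1\le\alpha<1$

Use the MDP of Appendix B.2. In the rigid case, apply (8) and Jensen's inequality to the state-action pairs with $a\ne\bot$. Every feasible policy satisfies

$$\delta\ge c_1\eta\,\underline f(\bar x/\eta)=c_1\frac{(\bar x-\eta)^2}{\bar x+\eta}\ge c_1(\bar x-3\eta).$$

By (5), $\mathrm{OPT}(\delta)\le Z(\delta/c_1+3\eta)$.

In the steerable case, take $m=\min\{1/2,Z\delta/(4c_2)\}$ and $\zeta=1/2$. At each state $\mathbb E\overline f(\rho)=\mathbb E[1/\rho]-1$. This is at most $2m$ at tasks and at most $1$ on $M$. Hence $\bar D_\alpha(\pi_{m,\zeta})\le c_2(2m/Z+\eta)\le\delta$ for small $\eta$.

By (7), the ratio of the rigid bound to the steerable bound tends, as $\eta\to0$, to

$$\frac{2\delta}{c_1m}=\max\Big\{\frac{4\delta}{c_1},\frac{8c_2}{c_1Z}\Big\}.$$

This completes (i).

### C.3 Hardness outside $[-1,1)$

*Construction.* Given a routing system and rationals $p,b\in(0,1)$ and $v\in[b,1]$, build an MDP with three decisions.

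- At time $0$, the agent enters for a fee $\gamma^2v$ or moves to a rewardless null state. The policy $\pi_n$ enters with probability $p$.
- After entry, a task is drawn and the agent chooses an option. The policy $\pi_n$ chooses uniformly.
- At the resulting gate, one action pays $1$ and the other pays $0$. The policy $\pi_n$ takes the paying action with probability $b$. Both actions lead to the null state.

A policy consists of an entry probability $m$, a routing $\sigma$ and paying probabilities $x:\mathcal G\to[0,1]$. Define

$$\phi_b(x)=b\,f_\alpha\Big(\frac xb\Big)+(1-b)\,f_\alpha\Big(\frac{1-x}{1-b}\Big),\tag{10}$$

which is convex and increases on $[b,1]$. Let $D(\sigma)$ be the mean divergence of $\sigma$ from the uniform routing. Then

$$J(\pi)=\gamma^2m\,(\nu_\sigma(x)-v),\qquad Z\bar D_\alpha(\pi)=\phi_p(m)+\gamma pD(\sigma)+\gamma^2p\,\nu(\phi_b\circ x).\tag{11}$$

In particular, $-\gamma^2p\le J(\pi_n)\le0$, and every feasible policy has

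$$\nu(\phi_b\circ x)\le\Lambda:=\frac{Z\delta}{\gamma^2p}.$$

In each case below, we show that every feasible policy has $J(\pi)\le0$ when the system is rigid. This gives $\mathrm{OPT}(\delta)\le\gamma^2p$. We then exhibit an arbitrarily larger gain when the system is steerable. All parameters are constants independent of the input.

**Case $\alpha\ge1$.** Fix $\eta\le4^{-\alpha}/16$, $v=1/4$ and any $L>1$. As $b\to0$, the function $\phi_b(x)$ is asymptotic to $x^\alpha b^{1-\alpha}/(\alpha(\alpha-1))$ if $\alpha>1$, and to $x\log(1/b)$ if $\alpha=1$. Thus

$$\phi_b(1/2)\to\infty,\qquad\phi_b(1/8)/\phi_b(1/2)\to4^{-\alpha}.$$

Choose $p$ so that $4\eta\phi_b(1/2)\le\Lambda\le8\eta\phi_b(1/2)$. Then $p\to0$ with $b$, and $\Lambda<\phi_b(1/8)$ for small $b$.

*Rigid.* Jensen's inequality gives $\phi_b(\nu(x))\le\Lambda$, so $\nu(x)\le1/8$. Hence $\nu_\sigma(x)\le1/8+\eta\le v$ and $J(\pi)\le0$.

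*Steerable.* Take $m=Lp$ and $\sigma=\sigma^*$. Set $x=1/2$ on $M$ and $x=b$ elsewhere. The last divergence term in (11) is at most $Z\delta/4$, and the other two are $O(p)$. The policy is therefore feasible for small $b$. Its gain is at least

$$\gamma^2Lp\Big(\frac{1-\eta}2-\frac14\Big)\ge\frac{\gamma^2Lp}8 .$$

The gap factor $L/8$ is arbitrarily large.

**Case $\alpha<-1$.** Fix $\eta\le8^\alpha/40$ and $b=1/2$. As $\tau\to0$, we have $\phi_b(1-\tau)\sim K\tau^\alpha$ for a constant $K>0$. Put $v=1-4\tau$, and choose $p$ so that $6\eta K\tau^\alpha\le\Lambda\le7\eta K\tau^\alpha$. Then $p=\Theta(\tau^{|\alpha|})$.

*Rigid.* For small $\tau$, Markov's inequality gives

$$\nu\{x\ge1-8\tau\}\le\frac\Lambda{\phi_b(1-8\tau)}\le\frac14 .$$

By rigidity, this event has $\nu_\sigma$-probability at most $1/2$. Thus $\nu_\sigma(x)\le1-4\tau=v$ and $J(\pi)\le0$.

*Steerable.* Let $\sigma$ follow $\sigma^*$ with probability $1-\eta$ and be uniform otherwise. Then $D(\sigma)$ is a finite constant and $\nu_\sigma(M)\ge1-2\eta$. Set $x=1-\tau$ on $M$ and $x=1-\tau/\eta$ elsewhere. This gives $\nu_\sigma(x)\ge1-3\tau$ and

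$$\nu(\phi_b\circ x)\le(1+o(1))(\eta+\eta^{|\alpha|})K\tau^\alpha\le\Lambda/2 .$$

As $p\to0$, $\phi_p(m)$ tends to $((1-m)^\alpha-1)/(\alpha(\alpha-1))$. Fix $m\in(0,1)$ for which this limit is at most $Z\delta/4$. By (11), the policy is feasible for small $\tau$ and gains at least $\gamma^2m\tau$. The gap factor $m\tau/p=\Theta(\tau^{1-|\alpha|})$ is arbitrarily large. $\square$

## D Proof of Theorem 7 (Intermediate Windows)

*Step 1 (A bilinear gap problem).* Take an Independent Set instance with vertices $1,\dots,N-1$, edge set $E$ and target size $1\le K<N$. For $u,x\in[0,1]^N$, define

$$F(u,x)=\frac1N\Big[\sum_{i<N}u_i-(K-1)u_N\Big]-\Big[\sum_{i<N}u_i(1-x_i)+\sum_{i<N}x_i(1-u_N)+\sum_{\{i<j\}\in E}u_ix_j\Big].$$

This function is multilinear and vanishes at the origin, so its maximum is non-negative and is attained at a Boolean point.

At a Boolean point with $F>0$, the second bracket vanishes and $u_i=1$ for some $i<N$. Then $x_i=1$ and so $u_N=1$. It follows that $\{i<N:u_i=1\}$ is an independent set of size at least $K$. Conversely, such a set gives $F\ge1/N$.

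It is therefore NP-hard to distinguish $\max F=0$ from $\max F\ge1/N$. Write

$$F(u,x)=\sum_{i,j}B_{ij}u_ix_j-\sum_ig_iu_i-\sum_jh_jx_j,$$

where all coefficients lie in $[-1,1]$.

*Step 2 (Scales).* The MDP has decision states $s^0_i,s^1_j,s^k_j$ at times $0,1,k$, for $i,j\le N$. Each has actions $e\in\{0,1\}$. Let $u_i,x_j,z_j$ be the probabilities of action $1$ at these states. Under $\pi_n$ they equal $p_0,p_1,1/2$.

For the strict per-state form, let $U,X,Y$ be the largest feasible values of $u_i$, $x_j$ and $2z_j-1$. For the other two forms, put $U=X=Y=1$. With $\xi=N^{-4}$, we choose inverse-polynomial rationals $p_0,p_1$ such that

$$p_0\le\xi U,\qquad p_1\le\xi UX.\tag{12}$$

When $U=X=1$, take $p_0=p_1=\xi$. For the strict form, (10) gives $\phi_p(Lp)\le pf_\alpha(L)+f_\alpha(1-Lp)$ for $1\le L<1/p$. This is at most $\delta$ once $p$ is below a suitable inverse polynomial in $L$. Apply this with $L=1/\xi$ to choose $p_0$, and then with $L=1/(\xi p_0)$ to choose $p_1$.

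*Step 3 (The MDP).* The process starts at each $s_i^0$ with probability $\omega/N$, where $\omega\in(0,1]$ is chosen in Step 5. Here and below, unassigned probability goes to a rewardless null state.

- At $s^0_i$, action $e$ pays $-e\gamma Xg_i/(2N)$ and moves to $s_j^1$ with probability $(1-eB_{ij})/(2N)$.
- At $s_j^1$, action $1$ pays $-1$ and leads to $s_j^k$ along a forced, rewardless path. Action $0$ pays nothing and leads to the null state.
- At $s_j^k$, action $e$ pays $(2e-1)\gamma^{1-k}(1-Uh_j/N)/Y$ and leads to the null state.

*Step 4 (The objective).* Under $\pi_n$, the values of $s_j^k$ and $s_j^1$ are $0$ and $-p_1$. Advantages are non-zero only at times $0$, $1$ and $k$. The window ending at time $1$ contains time $0$, while the window ending at time $k$ begins at time $1$. With $\tilde J=2N^2J_k/(\omega\gamma)$, the three terms are

$$\begin{aligned}\tilde J={}&\sum_i(u_i-p_0)\Big(-Xg_i+p_1\sum_jB_{ij}\Big)-\sum_j\Big(N-\sum_iB_{ij}u_i\Big)(x_j-p_1)\\&+\sum_j\Big(N-p_0\sum_iB_{ij}\Big)x_j\,\frac{2z_j-1}Y\Big(1-\frac{Uh_j}N\Big).\end{aligned}$$

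This expression is non-decreasing in each $z_j$. At $2z_j-1=Y$, the terms $\pm Nx_j$ cancel. For $u_i\le U$ and $x_j\le X$, the terms containing $p_0$ or $p_1$ total at most $3N^2(p_0X+p_1)$ in absolute value. By (12),

$$\big|\tilde J-UX\,F(u/U,x/X)\big|\le6N^2\xi\,UX.\tag{13}$$

*Step 5 (The gap).* If $\max F=0$, then (13) and monotonicity in $z$ give $\tilde J\le6N^2\xi UX$ for every feasible policy. Otherwise, take a Boolean point with $F\ge1/N$ and convert it to a policy.

- For the strict form, let $\omega=1$. Replace the values $0,1$ by $p_0,U$ in $u$ and by $p_1,X$ in $x$, and set $2z_j-1=Y$. This policy is feasible by the definition of $U,X,Y$.
- For the other forms, replace $0,1$ by $\xi,1-\xi$, and set $z_j=1-\xi$. Every single-step or trajectory ratio lies in $[\xi^3,\xi^{-3}]$, so the divergence is at most $\omega\max_{[\xi^3,\xi^{-3}]}f_\alpha$. An inverse-polynomial $\omega$ makes this at most $\delta$.

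In both cases $(u/U,x/X)$ is within $\xi$ of the Boolean point in each coordinate, and $(2z_j-1)/Y\ge1-2\xi$. Hence $\tilde J\ge UX(1/N-O(N^2\xi))$. The two bounds differ by a factor $\Omega(N)$.

Finally, $U,X,Y$ can be computed to inverse-polynomial accuracy by bisection, and they enter only the rewards. The objective is linear in $r$ and satisfies $|J_k|\le2Z^2\|r\|_\infty$. Since $\omega UX$ is at least inverse-polynomial, rounding the rewards to rationals of polynomial length preserves the gap. A constant-factor approximation would therefore decide Independent Set for all large $N$. $\square$
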